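\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Gh}{\widehat{G}}

\title{A Short Proof of the Shortest Path and $A^*$ Results for
Discrete Subproblems in Integer Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the integer programs that a trust-region method has to solve when an
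integer-valued control on an interval is penalized by its total variation.
Severitt and Manns showed that they are resource constrained shortest path
problems, that they can be solved in pseudo-polynomial time, and that their
Lagrangian relaxation gives a consistent heuristic for the $A^*$ algorithm.

We give a shorter proof. We let paths overdraw the trust region and settle the
balance on their last edge at a fixed price per unit. The feasible points are then
the paths that are not overdrawn. The Lagrangian heuristic is the distance to the
sink, so its consistency requires no calculation. The accompanying search for the
multiplier is verified by two estimates. No hypothesis is added, and the run time
bound improves by a factor equal to the number of control values.
\end{abstract}

\section{Introduction}

In an integer optimal control problem (IOCP), a differential equation is steered by
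switching between finitely many modes. Rounding a relaxed control, as in
\citet{sager2011}, may cause very many switches. They can be penalized during the
rounding, see \citet{bestehorn2021}, or by a total variation term in the IOCP itself.
For the second approach, \citet{leyffer2022} developed a trust-region method, each
step of which requires the solution of an integer program (IP).

\citet{severitt2023} analyze this IP on one-dimensional domains. For $N$ intervals,
$m$ control values, and the radius $\Delta$, their main result has the following
parts. Throughout, numbering and comparisons refer to their arXiv version of June 2022.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The IP is equivalent to a shortest path problem (SPP) on a layered graph $G$
and to a resource constrained shortest path problem (RCSPP) on a quotient $G_c$
(Propositions 7 and 8).
\item It can be solved in time $\Oh(N\Delta m^2)$ (\S3.5).
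\item The Lagrangian bounds of the RCSPP are consistent heuristics on $G$, so that
$A^*$ remains exact when it uses them (Theorem 12, the only statement designated as a
theorem, and Proposition 13).
\item A binary search finds an optimal multiplier up to a given tolerance
(Propositions 14 and 17).
\end{enumerate}

The closest other work is that of \citet{marko2023,marko2025}, who solve such
subproblems by Bellman's principle, which is an alternative route to (b). For general
RCSPPs, dynamic programming goes back to \citet{joksch1966}, and Lagrangian bounds
appear in \citet{handler1980}, \citet{beasley1989}, and \citet{dumitrescu2003}. More
recent studies of the subproblem, see \citet{manns2024}, \citet{yang2025}, and
\citet{baraldi2026}, turn to higher dimensions and general graphs. We know of no later
simplification of (c) or (d).

\paragraph{Contribution}
We prove (a)--(d) under the original hypotheses. The simplification comes from
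dropping the requirement that the unspent part of the radius stay non-negative and
placing the multiplier on the last edge of a path only. This gives one graph that has
$G$ as a subgraph and $G_c$ as a quotient. A three-sentence proof describes its paths,
and both (a) and (c) are read off from this description. We obtain (b) with the
better bound $\Oh(N\Delta m)$, and (d) without the tie-breaking rule of the original.

The tools are classical. Viewing a multiplier as a price at which a resource is bought
and sold is standard, see \citet[\S5.4.4]{boyd2004}. So is the principle that distances
in a relaxed model are consistent, see \citet[Chapter 4]{pearl1984}. Our step is to
exhibit a relaxed model of $G$ whose distances are exactly the heuristic in (c). The
factor $m$ is saved by the two-pass distance transform, see \citet{felzenszwalb2012}.
For (d) we use the usual supergradient inequality, the optimality test of
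\citet{everett1963}, and the search interval of \citet{severitt2023}. All of these
steps are proved below. The only result we quote is the correctness of Dijkstra's
algorithm.

\paragraph{Structure of the Remainder}
The IP and the graph are set up in \S\ref{sec:subproblem}, which also contains the
proofs of (a) and (b). Parts (c) and (d) follow in \S\ref{sec:lagrangian}. We compare
the arguments with the earlier ones in \S\ref{sec:comparison} and close in
\S\ref{sec:conclusion}.

\paragraph{Notation}
We write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Run times count arithmetic
operations and comparisons.

\section{The Subproblem and its Graph}\label{sec:subproblem}

After stating the IP in \S\ref{sec:ip}, we build the graph in \S\ref{sec:graph}. The
two reformulations are derived in \S\ref{sec:reformulation} and the run time bound in
\S\ref{sec:algorithm}.

\subsection{IP Formulation}\label{sec:ip}

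\begin{assumption}\label{ass:data}
The data are integers $\xi_1<\dots<\xi_m$ forming the set $\Xi$, a current control
$x\in\Xi^N$, costs $c\in\R^N$, a penalty $\alpha\ge0$, interval lengths
$\gamma\in\N^N$, and a radius $\Delta\in\N$.
\end{assumption}

Let $D_j\coloneqq\{\xi-x_j \mid \xi\in\Xi\}$ and $D\coloneqq D_1\times\dots\times D_N$.
A step $d$ of the trust-region method is a solution of
\begin{gather}\label{eq:ip}
\begin{aligned}
\min_{d\in D}\quad & C(d)\coloneqq\sum_{j=1}^N c_jd_j
  +\alpha\sum_{j=2}^{N}|x_j+d_j-x_{j-1}-d_{j-1}|\\
\text{s.t.}\quad & R(d)\coloneqq\sum_{j=1}^N\gamma_j|d_j|\le\Delta .
\end{aligned}\tag{TR-IP}
\end{gather}
The point $d=0$ is always feasible. With the placeholders $d_0\coloneqq\emptyset$ and
$D_0\coloneqq\{\emptyset\}$ we have $C(d)=\sum_{j=1}^N w_j(d_{j-1},d_j)$, where
\[
w_1(\emptyset,\delta')\coloneqq c_1\delta',\qquad
w_j(\delta,\delta')\coloneqq c_j\delta'+\alpha|x_j+\delta'-x_{j-1}-\delta|
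\quad\text{for } j\ge2 .
\]

\subsection{Graph Construction}\label{sec:graph}

For $\lambda\ge0$ we define the \emph{overdraft graph} $\Gh_\lambda$.

\paragraph{Nodes of $\Gh_\lambda$.}
The nodes are a sink $t$ and all triplets $(j,\delta,\eta)$ with $0\le j\le N$,
$\delta\in D_j$, and $\eta\in\Z$. We call $j$ the layer and $\eta$ the capacity, which
may be negative. The source is $s\coloneqq(0,\emptyset,\Delta)$.

\paragraph{Edges of $\Gh_\lambda$.}
The edges are
\begin{align*}
(j-1,\delta,\eta)&\to(j,\delta',\eta-\gamma_j|\delta'|)
  &&\text{with weight } w_j(\delta,\delta'),\text{ for } j\in[N],\ \delta'\in D_j,\\
(N,\delta,\eta)&\to t &&\text{with weight } -\lambda\eta .
\end{align*}
Thus the last edge refunds unused capacity, or charges for an overdraft, at the price
$\lambda$.

\paragraph{The graphs $G$ and $G_c$.}
The graph $G$ is the subgraph of $\Gh_0$ induced by $s$, $t$, and the triplets with
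$j\ge1$ and $0\le\eta\le\Delta-\gamma_j|\delta|$. We write $w_{u,v}$ for its weights.
The SPP asks for an $s$-$t$ path of least weight in $G$.

The graph $G_c$ results from $\Gh_0$ by erasing the capacities, so that
$v=(j,\delta,\eta)$ becomes $[v]\coloneqq(j,\delta)$. An edge into $(j,\delta)$ consumes
$\gamma_j|\delta|$ units of the resource, and an edge into $t$ consumes none. A path $P$
in $G_c$ has total weight $W(P)$ and total consumption $R(P)$. The RCSPP asks for an
$[s]$-$t$ path of least weight with $R(P)\le\Delta$.

These are the graphs of \citet{severitt2023}, except that they omit from $G$ some edges
that cannot be reached from $s$. The omission changes no $s$-$t$ path and only removes
inequalities from Definition~\ref{def:consistent} below, so our statements apply to their
graph as well.

\begin{lemma}\label{lem:lift}
Let $v=(j,\delta,\eta)$. Erasing the capacities is a bijection from the $v$-$t$ paths in
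$\Gh_\lambda$ to the $[v]$-$t$ paths in $G_c$. The preimage of $P$, called its lift, has
the capacity $\eta-R(P)$ in layer $N$ and the weight $W(P)+\lambda(R(P)-\eta)$.
\end{lemma}
\begin{proof}
In either graph, such a path is a free choice of
$d_{j+1}\in D_{j+1},\ldots,d_N\in D_N$. Each choice has the same weight in both graphs and
lowers the capacity by its consumption. The last edge of the lift therefore adds
$-\lambda(\eta-R(P))$.
\end{proof}

\subsection{Reformulation as an SPP and as an RCSPP}\label{sec:reformulation}

\begin{theorem}\label{thm:equivalence}
Under Assumption~\ref{ass:data}, there are cost-preserving bijections between the feasible
points of \eqref{eq:ip}, the feasible paths of the RCSPP on $G_c$, and the $s$-$t$ paths in
$G$. In particular, the solutions of the three problems correspond one-to-one.
\end{theorem}
\begin{proof}
The $[s]$-$t$ paths $P$ in $G_c$ are the vectors $d\in D$, with $W(P)=C(d)$ and $R(P)=R(d)$.
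Apply Lemma~\ref{lem:lift} with $v=s$ and $\lambda=0$. Along the lift of $P$ the capacity
starts at $\Delta$ and drops by $\gamma_j|d_j|\ge0$ on entering layer $j$. Hence the lift
lies in $G$ if and only if its last capacity $\Delta-R(P)$ is non-negative.
\end{proof}

\subsection{Solution Algorithm}\label{sec:algorithm}

\begin{proposition}\label{prp:runtime}
Under Assumption~\ref{ass:data}, \eqref{eq:ip} can be solved in time $\Oh(N\Delta m)$.
\end{proposition}
\begin{proof}
Let $z(v)$ be the least weight of a $v$-$t$ path in $\Gh_0$ without negative capacities. Then
$z(s)$ is the optimal value by Theorem~\ref{thm:equivalence}. We have $z(j,\delta,\eta)=\infty$
for $\eta<0$. For $0\le\eta\le\Delta$ we have $z(N,\delta,\eta)=0$, and splitting off the first
edge gives
\begin{equation}\label{eq:recursion}
z(j-1,\delta,\eta)=\min_{\delta'\in D_j}
  \big\{w_j(\delta,\delta')+z(j,\delta',\eta-\gamma_j|\delta'|)\big\}.
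\end{equation}
We evaluate this for $j=N,\ldots,1$ and then follow minimizers from $s$, which takes time
$\Oh(N\Delta m^2)$ and $\Oh(Nm)$, respectively.

To save the factor $m$, fix $j\ge2$ and $\eta$, and put
$a_l\coloneqq c_j(\xi_l-x_j)+z(j,\xi_l-x_j,\eta-\gamma_j|\xi_l-x_j|)$. For
$\delta=\xi_k-x_{j-1}$, the right-hand side of \eqref{eq:recursion} is
\[
\min_{l\in[m]}\big\{a_l+\alpha|\xi_l-\xi_k|\big\}
=\min\Big\{\min_{l\le k}(a_l-\alpha\xi_l)+\alpha\xi_k,\
           \min_{l\ge k}(a_l+\alpha\xi_l)-\alpha\xi_k\Big\}.
\]
Two running minima give these values for all $k\in[m]$ in time $\Oh(m)$. For $j=1$ there is only
one $\delta$.
\end{proof}

Since $R(d)\le(\xi_m-\xi_1)\|\gamma\|_\infty N$ on $D$, the radius may be capped at this value.
The run time is thus $\Oh(N^2)$ for fixed $\Xi$ and bounded $\gamma$.

\section{The Lagrangian Relaxation and $A^*$}\label{sec:lagrangian}

We now use $\Gh_\lambda$ for all $\lambda\ge0$. Its distances give the heuristic in
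\S\ref{sec:heuristic}, and the choice of $\lambda$ is the subject of
\S\ref{sec:preprocessing}.

\subsection{Heuristic Function}\label{sec:heuristic}

\begin{definition}\label{def:consistent}
A real function $h$ on the nodes of $G$ is \emph{consistent} if $h(t)=0$ and
$h(u)\le w_{u,v}+h(v)$ on every edge $(u,v)$ of $G$.
\end{definition}

The heuristic of \citet{severitt2023} is given by $h_\lambda(t)\coloneqq0$ and, for
$v=(j,\delta,\eta)$, by
\begin{equation}\label{eq:heuristic}
h_\lambda(v)\coloneqq\min\big\{W(P)+\lambda(R(P)-\eta)\ \big|\
  P\text{ is a $[v]$-$t$ path in }G_c\big\}.
\end{equation}

\begin{theorem}\label{thm:heuristic}
Under Assumption~\ref{ass:data}, $h_\lambda$ is consistent on $G$ for every $\lambda\ge0$. So is
$\max_{\lambda\in\Lambda}h_\lambda$ for every finite non-empty $\Lambda\subset[0,\infty)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lift}, $h_\lambda$ is the distance to $t$ in $\Gh_\lambda$. Every edge $(u,v)$
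of $G$ is an edge of $\Gh_\lambda$ of weight at most $w_{u,v}$, because $-\lambda\eta\le0$ for
$\eta\ge0$. Hence $h_\lambda(u)\le w_{u,v}+h_\lambda(v)$, and we may maximize both sides over
$\Lambda$.
\end{proof}

The $A^*$ algorithm of \citet{hart1968} with a consistent heuristic $h$ is Dijkstra's algorithm
for the weights $w_{u,v}+h(v)-h(u)\ge0$. These change the weight of every $s$-$t$ path by the same
amount $-h(s)$. Dijkstra's algorithm finds a shortest path in any finite digraph with non-negative
weights \citep{dijkstra1959}. By Theorems~\ref{thm:equivalence} and~\ref{thm:heuristic}, $A^*$
with $h=\max_{\lambda\in\Lambda}h_\lambda$ therefore solves \eqref{eq:ip}.

\begin{remark}\label{rem:nonlinear}
The proof does not need a linear price. If the last edge has the weight $\varphi(\eta)$, where
$\varphi:\Z\to\R$ is any function with $\varphi\le0$ on $\{0,\ldots,\Delta\}$, the same argument
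shows that $v\mapsto\min_P\{W(P)+\varphi(\eta-R(P))\}$, with the value $0$ at $t$, is consistent.
\end{remark}

\subsection{Preprocessing Stage}\label{sec:preprocessing}

Let
\[
C_\lambda(d)\coloneqq C(d)+\lambda(R(d)-\Delta),\qquad
q(\lambda)\coloneqq\min_{d\in D}C_\lambda(d)=h_\lambda(s),\qquad
\bar\lambda\coloneqq\|c\|_\infty+2\alpha .
\]
An \emph{optimal multiplier} is a maximizer of $q$ on $[0,\infty)$. Algorithm~\ref{alg:search} is
the binary search of \citet{severitt2023}, except that it may pick any minimizer of $C_\lambda$,
whereas theirs picks one of least consumption. The multipliers it visits form the set $\Lambda$.

Each iteration takes time $\Oh(Nm)$. Indeed, as a distance in $\Gh_\lambda$, the function
$h_\lambda$ obeys the recursion \eqref{eq:recursion} with the values $-\lambda\eta$ in layer $N$.
Only $\eta=0$ has to be tabulated, because \eqref{eq:heuristic} gives
$h_\lambda(j,\delta,\eta)=h_\lambda(j,\delta,0)-\lambda\eta$. Following minimizers from $s$ yields
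a minimizer of $C_\lambda$.

\begin{algorithm}[ht]
\caption{Binary search for the multiplier}\label{alg:search}
\textbf{Input:} data as in Assumption~\ref{ass:data}, tolerance $\varepsilon>0$
\begin{algorithmic}[1]
\State $a\gets0$, $b\gets\bar\lambda$, $\lambda\gets0$
\While{$b-a\ge\varepsilon$}
  \State $\lambda\gets(a+b)/2$, \ $d\gets$ any minimizer of $C_\lambda$ on $D$
  \State \textbf{if} $R(d)=\Delta$ \textbf{then return} $\lambda$ and $d$\label{ln:early}
  \State \textbf{if} $R(d)>\Delta$ \textbf{then} $a\gets\lambda$ \textbf{else} $b\gets\lambda$
\EndWhile
\State \textbf{return} $\lambda$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prp:search}
Under Assumption~\ref{ass:data}, Algorithm~\ref{alg:search} stops after
$\Oh(\log(2+\bar\lambda/\varepsilon))$ iterations with $\lambda$ within $\varepsilon$ of an optimal
multiplier. If it stops in line~\ref{ln:early}, then $\lambda$ is optimal and $d$ solves
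\eqref{eq:ip}.
\end{proposition}
\begin{proof}
Each $d_j$ enters one linear term and at most two jump terms of $C$, and $\gamma_j\ge1$. Thus
\begin{equation}\label{eq:lipschitz}
C(d)\ge C(0)-\bar\lambda R(d)\quad\text{for all } d\in D .
\end{equation}
It follows that $q(\mu)=C(0)-\mu\Delta$ for $\mu\ge\bar\lambda$, so the continuous function $q$
attains its maximum on $[0,\infty)$ at some $\lambda^*\in[0,\bar\lambda]$. If $d$ minimizes
$C_\lambda$, then
\begin{equation}\label{eq:supergradient}
0\le q(\lambda^*)-q(\lambda)\le C_{\lambda^*}(d)-C_\lambda(d)
=(\lambda^*-\lambda)(R(d)-\Delta).
\end{equation}
Hence $R(d)>\Delta$ implies $\lambda^*\ge\lambda$, and $R(d)<\Delta$ implies
$\lambda^*\le\lambda$. Each update therefore halves $[a,b]$ and keeps both $\lambda$ and
$\lambda^*$ in it. If $R(d)=\Delta$, then \eqref{eq:supergradient} gives
$q(\lambda)=q(\lambda^*)$, and $C(d)=C_\lambda(d)\le C_\lambda(d')\le C(d')$ for every feasible
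$d'$.
\end{proof}

\section{Comparison of the Proofs}\label{sec:comparison}

\paragraph{Equivalence and consistency.}
\citet{severitt2023} define the edges of $G$ inductively and verify two correspondences, each in
both directions. For consistency they start a separate argument. They reweight the edges of $G_c$,
split $h_\lambda$ into a distance in the reweighted graph and a capacity term, and cancel the
capacity terms along an edge of $G$ to arrive at a triangle inequality. Here both results are
instances of Lemma~\ref{lem:lift}, at the source for (a) and at an arbitrary node for (c).

The original proof of (c) is itself short, so the gain there lies less in length than in the
steps that disappear: the reweighted quotient, the splitting, and the cancellation. The
cancellation also presumes that the capacity drops by exactly the consumption of the edge. An edge
into $t$ may discard capacity, and so needs an easy additional check on that route. In
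Theorem~\ref{thm:heuristic} these edges are covered by the main argument, and they are the only
place where $\lambda\ge0$ matters.

\paragraph{Multiplier search.}
The saving in length is largest for (d). The original analysis takes two lemmas and two
propositions. It selects minimizers of least consumption and perturbs the multiplier to prove a
strict inequality between $\lambda$ and $\lambda^*$. A closed interval needs only weak
inequalities, and the single line \eqref{eq:supergradient} gives them for every minimizer. The
estimate \eqref{eq:lipschitz} and the last sentence of our proof are condensed forms of their
Lemma 15 and Proposition 14.

\paragraph{Run time.}
The recursion \eqref{eq:recursion} is the standard one behind both topological sorting and the
approach of \citet{marko2023}, and we do not claim to simplify it. The second paragraph of the
proof of Proposition~\ref{prp:runtime} serves only the improved bound and can be skipped for (b).

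\section{Conclusion}\label{sec:conclusion}

Once the capacity may become negative, the search graph, its quotient, and the Lagrangian relaxation
of \eqref{eq:ip} are all described by one graph. The equivalence of the formulations and the
consistency of the heuristic then follow from the same description of its paths. The NP-hardness
result and the dominance rules of \citet{severitt2023} are not needed for (a)--(d) and have not been
revisited. We have not tested whether the improved bound or the nonlinear prices of
Remark~\ref{rem:nonlinear} reduce run times in practice.

\begin{thebibliography}{99}

\bibitem[Baraldi et~al.(2026)]{baraldi2026}
Baraldi, R., Manns, P., M\"osezahl, L., and Severitt, M. (2026).
Randomization and performance improvement for integer optimal control with total variation
regularization. arXiv:2608.10624.

\bibitem[Beasley and Christofides(1989)]{beasley1989}
Beasley, J.~E. and Christofides, N. (1989).
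An algorithm for the resource constrained shortest path problem.
\emph{Networks}, 19(4):379--394.

\bibitem[Bestehorn et~al.(2021)]{bestehorn2021}
Bestehorn, F., Hansknecht, C., Kirches, C., and Manns, P. (2021).
Mixed-integer optimal control problems with switching costs: a shortest path approach.
\emph{Mathematical Programming}, 188(2):621--652.

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
Boyd, S. and Vandenberghe, L. (2004).
\emph{Convex Optimization}. Cambridge University Press.

\bibitem[Dijkstra(1959)]{dijkstra1959}
Dijkstra, E.~W. (1959).
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik}, 1:269--271.

\bibitem[Dumitrescu and Boland(2003)]{dumitrescu2003}
Dumitrescu, I. and Boland, N. (2003).
Improved preprocessing, labeling and scaling algorithms for the weight-constrained shortest path
problem. \emph{Networks}, 42(3):135--153.

\bibitem[Everett(1963)]{everett1963}
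Everett, H. (1963).
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11(3):399--417.

\bibitem[Felzenszwalb and Huttenlocher(2012)]{felzenszwalb2012}
Felzenszwalb, P.~F. and Huttenlocher, D.~P. (2012).
Distance transforms of sampled functions.
\emph{Theory of Computing}, 8:415--428.

\bibitem[Handler and Zang(1980)]{handler1980}
Handler, G.~Y. and Zang, I. (1980).
A dual algorithm for the constrained shortest path problem.
\emph{Networks}, 10(4):293--309.

\bibitem[Hart et~al.(1968)]{hart1968}
Hart, P.~E., Nilsson, N.~J., and Raphael, B. (1968).
A formal basis for the heuristic determination of minimum cost paths.
\emph{IEEE Transactions on Systems Science and Cybernetics}, 4(2):100--107.

\bibitem[Joksch(1966)]{joksch1966}
Joksch, H.~C. (1966).
The shortest route problem with constraints.
\emph{Journal of Mathematical Analysis and Applications}, 14(2):191--197.

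\bibitem[Leyffer and Manns(2022)]{leyffer2022}
Leyffer, S. and Manns, P. (2022).
Sequential linear integer programming for integer optimal control with total variation
regularization. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 28:66.

\bibitem[Manns and Severitt(2024)]{manns2024}
Manns, P. and Severitt, M. (2024).
On discrete subproblems in integer optimal control with total variation regularization in two
dimensions. \emph{INFORMS Journal on Computing}, doi:10.1287/ijoc.2024.0680. arXiv:2403.09213.

\bibitem[Marko and Wachsmuth(2023)]{marko2023}
Marko, J. and Wachsmuth, G. (2023).
Integer optimal control problems with total variation regularization: optimality conditions and fast
solution of subproblems. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 29:81.

\bibitem[Marko and Wachsmuth(2025)]{marko2025}
Marko, J. and Wachsmuth, G. (2025).
Vector-valued integer optimal control with TV regularization: optimality conditions and algorithmic
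treatment. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 31:51.

\bibitem[Pearl(1984)]{pearl1984}
Pearl, J. (1984).
\emph{Heuristics: Intelligent Search Strategies for Computer Problem Solving}. Addison-Wesley.

\bibitem[Sager et~al.(2011)]{sager2011}
Sager, S., Jung, M., and Kirches, C. (2011).
Combinatorial integral approximation.
\emph{Mathematical Methods of Operations Research}, 73(3):363--380.

\bibitem[Severitt and Manns(2023)]{severitt2023}
Severitt, M. and Manns, P. (2023).
Efficient solution of discrete subproblems arising in integer optimal control with total variation
regularization. \emph{INFORMS Journal on Computing}, 35(4):869--885. arXiv:2206.01642 (June 2022).

\bibitem[Yang et~al.(2025)]{yang2025}
Yang, D., Leyffer, S., and Bakenhus, M. (2025).
Augmentation algorithms for integer programs with total variation-like regularization.
arXiv:2508.05822.

\end{thebibliography}
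\end{document}
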